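\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Asymptotically Optimal Truthful Mechanism\\
for Random-Order Online Packing with Bounded Bundle Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online packing problems in which a known number of bidders arrive in random order. There are $m$ items, each of capacity at least $B$. A bidder can receive at most one unit each of at most $d$ items, and has an arbitrary private valuation over these options. Without incentives, the optimal competitive ratio is $1-\Theta(\sqrt{\log(2d)/B})$ for large $B$. The best known truthful guarantee is $1-O(\sqrt{\log m/B})$, which is void when there are many items, even if every bidder wants only two of them.

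We remove the dependence on $m$. Our mechanism is universally truthful and has ratio $1-O(\sqrt{d\log(2d)/B})$, the optimal rate in $B$ for every fixed $d$. For combinatorial auctions, where items are sold in whole units, and $B\ge 8^d$, we obtain $1-O(\sqrt{\log(2d)/B})$, which is optimal in both parameters. For combinatorial auctions with any supply, including a single copy per item, we obtain ratio $\Omega(1/(d^2\log(2d)))$ with truthfulness in expectation. The mechanisms post bundle prices and do not run in polynomial time in general.

The proofs rest on a relaxation of Reiffenh\"auser's independency lemma for matchings that remains valid for bundles.
\end{abstract}

\section{Introduction}

A seller has a limited supply of many different items. Bidders arrive in random order, and each must be served before the next one appears. The seller wants to maximize social welfare, but valuations are private. How much welfare must be given up to make truthful reporting a dominant strategy?

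If every item has one copy and every bidder wants one item, nothing is lost. Reiffenh\"auser~\cite{R19} gave a truthful mechanism that obtains a $1/e$ fraction of the optimum, as in the secretary problem. Her proof uses an exact independency: given their sizes, the set of arrived bidders and the set of unsold items are independent. She named item multiplicities and combinatorial auctions as directions for further work. She also observed that the independency fails once a bidder can receive two items, and proposed to look for a weaker property that still suffices.

We find such a property for online packing with bounded bundle size, a model with both multiplicities and bundles. Its algorithmic side is well understood. If capacities are at least $B$ and each option involves at most $d$ items, Kesselheim, Radke, T\"onnis and V\"ocking~\cite{KRTV14} obtain a $1-O(\sqrt{\log(2d)/B})$ fraction of the optimum. For their truthful variant, however, $d$ is replaced by the total number $m$ of items.

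The reason is that an algorithm may reject a bidder whose intended bundle is sold out, while a truthful mechanism must let him take his next best choice. Selling out may be very unlikely for each single item. In a large market it still happens to many items, and all displaced bidders might turn to the same valuable item, whose buyers are then displaced in turn. A supply of order $\log m$ avoids the problem because, most likely, nothing sells out early. With less supply, these cascades have to be controlled. We show that they can be, for arbitrary valuations and any number of items.

\section{Related Work}

Kesselheim et al.~\cite{KRTV13} obtained ratio $1/e$ for weighted bipartite matching in random order by following an optimum on the bidders seen so far. Their analysis exposes the arrival order backwards. Reiffenh\"auser~\cite{R19} attained the same ratio truthfully by restricting these optima to unsold items and charging VCG prices. For bundles of size at most $d$ and $B$ copies per item, Krysta and V\"ocking~\cite{KV12} gave a universally truthful mechanism with ratio $\Omega(1/(d^{1/B}\log(Bm)))$.

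For large capacities, Kleinberg~\cite{K05} determined the optimal ratio $1-\Theta(1/\sqrt B)$ for one item. Agrawal, Wang and Ye~\cite{AWY14} showed that ratio $1-\varepsilon$ with $m$ items requires $B=\Omega(\log m/\varepsilon^2)$, already for demands in $\{0,1\}^m$. Matching algorithms were given in~\cite{KRTV14,AD15,GM16}. The work closest to ours is~\cite{KRTV14}. We use its scaled partial optima, its VCG payments and its backward Chernoff argument. The analysis of its truthful mechanism counts a step only when none of the $m$ items is nearly sold out, and gives ratio $1-O(\sqrt{\log m/B})$.

Recent truthful mechanisms with little prior information also depend on the size of the market. Ghuge, Singla and Wang~\cite{GSW25} obtain near-optimal posted prices from one sample per bidder when capacities are polylogarithmic in the numbers of bidders and items; see also~\cite{FSW26}. For XOS valuations in random order, Rubinstein and Singla~\cite{RS26} obtain ratio $\Omega(1/\log\log m)$. With known distributions and single-minded bidders, Fotakis, Platanos and Tolias~\cite{FPT25} obtain ratio $\Omega(d^{-1/B})$ by static bundle prices.

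Several of our tools have relatives elsewhere. Adding noise so that a sample can be reused is a theme of adaptive data analysis~\cite{DFH15}. The search in Lemma~\ref{lem:mask} resembles the canonical decision trees used for the switching lemma~\cite{H86}. Section~\ref{sec:small} combines the uniform scaling of Lavi and Swamy~\cite{LS11} with online rounding at a prescribed probability~\cite{A14,FSZ16}.

\section{Notation and Preliminaries}

\paragraph{Problem Definition}
There is a set $J$ of $m$ items with capacity vector $b$, where $b_j\ge B\ge1$ for all $j$. There is also a finite set $\A\subseteq[0,1]^J$ of \emph{options}. It contains $0$, and every option has at most $d$ nonzero entries. We call $d$ the \emph{bundle size}. None of our guarantees depends on $|\A|$.

Each of $n$ bidders has a valuation $v_i:\A\to\mathbb R_{\ge0}$ with $v_i(0)=0$. No further structure is assumed, so items may be complements. An allocation $(a_i)$ is feasible if $\sum_i a_i\le b$, and its welfare is $\sum_i v_i(a_i)$. We fix an optimal allocation $(a_i^*)$ and denote its welfare by $\OPT$. The problem is a \emph{combinatorial auction} if $\A\subseteq\{0,1\}^J$ and $b$ is integral.

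The mechanism knows $n$, $d$, $b$ and $\A$. Bidders arrive in uniformly random order and are assigned an option irrevocably on arrival. As in~\cite{R19}, they carry fixed public names that are used to break ties. The competitive ratio is the worst-case ratio of expected welfare to $\OPT$, and is thus at most one.

\paragraph{Strategic Setting}
A bidder's utility is his value minus his payment, and he may misreport his entire valuation. A mechanism is \emph{universally truthful} if truthtelling is a dominant strategy for every arrival order and every outcome of its coins. It is \emph{truthful in expectation} if, for every arrival order and all reports of the others, truthtelling maximizes expected utility over coins that the bidder does not observe.

\paragraph{Offline and Online Mechanisms}
The VCG mechanism~\cite{V61,C71,G73} can be viewed as offering each bidder every option at the welfare loss it causes the others. His favorite option at these prices is his part of an optimal allocation. Online, it suffices for truthfulness to fix a menu of options and prices before reading the bidder's report, and to sell him a favorite entry. Entries may be removed from the menu in any way that does not depend on his report.

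\section{Our Results}

All constants hidden in the following statements are absolute.

\begin{theorem}\label{thm:main}
For online packing in random order with bundle size $d$ and capacities at least $B$, there is a universally truthful mechanism with competitive ratio
\[
1-O\left(\sqrt{\frac{d\log(2d)}{B}}\right).
\]
\end{theorem}

Thus capacity $O(d\log(2d)/\varepsilon^2)$ suffices for ratio $1-\varepsilon$, however many items and bidders there are. To our knowledge, no truthful guarantee independent of both $m$ and $n$ was known for this problem even when $d=2$. For fixed $d$ the loss is $O(1/\sqrt B)$, which no online algorithm can improve~\cite{K05}. For whole units and large supply we also obtain the right dependence on $d$.

\begin{theorem}\label{thm:tight}
For combinatorial auctions in random order with bundle size $d$ and capacities at least $B\ge8^d$, there is a universally truthful mechanism with competitive ratio
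\[
1-O\left(\sqrt{\frac{\log(2d)}{B}}\right).
\]
\end{theorem}

This matches the bound of~\cite{AWY14}, applied with $d$ items, which holds without incentive constraints. In this regime truthfulness changes the optimal loss by at most an absolute constant factor. Our last theorem needs no assumption on the supply.

\begin{theorem}\label{thm:small}
For combinatorial auctions in random order with bundle size $d$ and capacities at least $B\ge1$, there is a mechanism that is truthful in expectation and has competitive ratio $\Omega\bigl(1/(d^{1+1/B}\log(2d))\bigr)$.
\end{theorem}

The mechanisms solve offline packing problems exactly, and we make no general claim about running time. Also, Theorem~\ref{thm:main} complements the truthful bound of~\cite{KRTV14}, which remains better when $\log m$ is much smaller than $d\log(2d)$.

All three theorems follow from one property, stated precisely in Lemma~\ref{lem:indep}. Informally, \emph{whichever bidders have arrived, any $r$ given items are all closed for overuse with probability at most $p^r$}, where $p$ is small. This inequality takes the place of the exact independency in~\cite{R19}.

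\section{The Mechanism}

The mechanism posts VCG prices computed from earlier bidders and closes items that sell too fast. In addition, it occasionally forbids a bidder a random set of items, and it simulates the same restrictions for the earlier bidders when computing prices. The prices then already account for the choices of displaced bidders.

\paragraph{Slots and Handicaps}
To deal with demands of different sizes, we say that option $a$ \emph{uses the slot} $(j,k)$, for an integer $k\ge0$, if $2^{-k-1}<a_j\le2^{-k}$. Let $\sigma(a)$ be the set of slots used by $a$, so $|\sigma(a)|\le d$. Let $\Sigma$ be the finite set of all slots used by options. Option $a$ \emph{avoids} $D\subseteq\Sigma$ if $\sigma(a)\cap D=\emptyset$. In a combinatorial auction, slots are just items.

Fix a parameter $\eta\in(0,1/2]$ and put
\[
p=\frac{\eta^2}{e^2(d+1)}.
\]
A \emph{thinning} is a random subset of $\Sigma$ containing each slot independently with probability $1/(d+1)$. A \emph{handicap} is the union of $G$ independent thinnings, where $\Pr[G=g]=(1-\eta)\eta^g$ for $g\ge0$. A handicap is empty with probability at least $1-\eta$.

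\paragraph{One Phase}
A phase serves $N$ consecutive bidders $i_1,\dots,i_N$. It uses nonnegative capacity vectors $c_1,\dots,c_N$ that are fixed when it starts. We write $I_t=\{i_1,\dots,i_t\}$; bidders from earlier phases are not included. The set $C_t$ holds the slots that are \emph{closed} after step $t$.

\begin{algorithm}[h]
\caption{One phase}\label{alg:phase}
Set $C_0=\emptyset$. For $t=1,\dots,N$:
\begin{enumerate}
\item Draw a new independent handicap $R_{t,i}$ for every $i\in I_t$. Write $R_t=R_{t,i_t}$.
\item Let $W_t(c)$ be the largest reported welfare of an allocation to $I_{t-1}$ with total at most $c$ in which every bidder $i$ avoids $R_{t,i}$.
\item Offer every option $a\le c_t$ that avoids $R_t\cup C_{t-1}$, at price $W_t(c_t)-W_t(c_t-a)$.
\item Read the report of $i_t$ and sell him a utility-maximizing option $S_t$.
\item Determine $C_t$ by the closing rule.
\end{enumerate}
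\end{algorithm}

Ties are broken as follows. Rank all allocations to $I_t$ by reported welfare, and break ties lexicographically using the names and a fixed order on $\A$. For $a\le c_t$, let $M_t^a$ be the best allocation with total at most $c_t$ that gives $a$ to $i_t$ and respects the handicaps of $I_{t-1}$. Its welfare is $v_{i_t}(a)+W_t(c_t-a)$. The ranking of the allocations $M_t^a$ therefore induces a strict order on the options $a\le c_t$ that agrees with the bidder's utility. Let $a_t(D)$ be the first option in this order that avoids $D$. It exists because $0$ avoids every set. We define
\[
S_t=a_t(R_t\cup C_{t-1})\qquad\text{and}\qquad T_t=a_t(R_t),
\]
and call $T_t$ the \emph{planned} option.

Let $M_t$ be the best allocation to $I_t$ that has total at most $c_t$ and respects all $t$ handicaps. Then $T_t$ is the option of $i_t$ in $M_t$. Given $I_t$ and the handicaps, $M_t$ does not depend on the arrival order.

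\paragraph{Closing Rules}
Let $L_s(t)$ count the options among $S_1,\dots,S_t$ that use slot $s$. Let $x_s(t)$ be $1/t$ times the expected number of bidders who use $s$ in $M_t$, where the expectation is over the handicaps of step $t$. This number is determined by $c_t$ and the reports of $I_t$. We use one of two rules.

\begin{description}
\item[Rule A.] Put $Y_s(t)=L_s(t)-4d\sum_{\tau\le t}x_s(\tau)$ and $C_t=\{s:Y_s(t)\ge d\ln(1/p)\}$.
\item[Rule B.] This rule applies to combinatorial auctions with $N\ge d$ and $c_t\le tb/n$ for all $t$. Put $H_j=24Nb_j/n+d2^d\ln(2/p)$ and $C_t=\{j:L_j(t)\ge H_j\}$.
\end{description}
With the rules we associate the parameters
\[
(K,Q)=\bigl(8d,\ 8d\ln(1/p)\bigr)\ \text{ for Rule A},\qquad
(K,Q)=\bigl(24,\ 24d2^d\ln(1/p)\bigr)\ \text{ for Rule B}.
\]

\begin{lemma}\label{lem:load}
If $c_t\le tb/n$ for all $t$, a phase consumes at most $KNb_j/n+Q$ of item $j$, for all reports, orders and handicaps.
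\end{lemma}

\begin{proof}
A slot is sold only while it is open. Under Rule B this gives $L_j(N)\le H_j+1$, which suffices. Under Rule A, considering the last sale of $s$ gives
\begin{equation}\label{eq:count}
L_s(N)\le4d\sum_{t\le N}x_s(t)+d\ln(1/p)+1.
\end{equation}
An option using $(j,k)$ consumes between $2^{-k-1}$ and $2^{-k}$ of item $j$. Since $M_t$ has total at most $c_t$, we have $\sum_k2^{-k}x_{(j,k)}(t)\le2c_{t,j}/t\le2b_j/n$. The consumption of $j$ is therefore at most
\[
\sum_k2^{-k}L_{(j,k)}(N)\le8dNb_j/n+2\bigl(d\ln(1/p)+1\bigr)\le KNb_j/n+Q.\qedhere
\]
\end{proof}

\paragraph{The Whole Mechanism}
Theorems~\ref{thm:main} and~\ref{thm:tight} use Algorithm~\ref{alg:all} with Rule A and Rule B, respectively. We assume $B\ge2$, since otherwise their bounds are vacuous. We also assume $n>B$, since otherwise every bidder can have his favorite option for free.

\begin{algorithm}[h]
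\caption{The mechanism for large capacities}\label{alg:all}
Set $\eta=1/B^2$. While the fraction $u$ of bidders yet to arrive is at least $4Q/B$:
\begin{enumerate}
\item Call item $j$ \emph{suspended} for this phase if its remaining capacity is below $ub_j/2$.
\item Set $c_{t,j}=0$ for suspended items and $c_{t,j}=tb_j/n$ for all others.
\item Run Algorithm~\ref{alg:phase} on the next $N=\lfloor un/(4K)\rfloor$ bidders.
\end{enumerate}
The remaining bidders receive nothing and pay nothing.
\end{algorithm}

The phase lengths are deterministic. Since $un\ge4Q$, we have $N\ge\lfloor Q/K\rfloor\ge1$, and hence $N\ge un/(8K)$. Under Rule B we also have $N\ge d$, as required.

\paragraph{Feasibility and Truthfulness}
A phase consumes nothing of a suspended item. By Lemma~\ref{lem:load}, it consumes at most $ub_j/4+Q\le ub_j/2$ of any other item $j$, and this amount is available. Once the order and the handicaps are fixed, a bidder's menu depends only on earlier reports. He receives a favorite entry, and option $0$ is offered at price $0$. The mechanism is therefore universally truthful and individually rational. From now on all reports are truthful.

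\section{The Mechanism's Relaxed Independency Property}

\subsection{Assumptions and Definitions}

In this section we fix one phase, its set of bidders and everything that happened before it. The order within the phase is still uniformly random. The \emph{history} $\mathcal H_t$ consists of the order and the handicaps in its first $t$ steps. A bound conditional on $I_t$ is meant for every value of that set. We use two facts.

\begin{description}
\item[(F1)] Conditional on $I_t$, $i_t$ and the handicaps of step $t$, the history $\mathcal H_{t-1}$ has the same distribution as conditional on $I_{t-1}$ alone.
\item[(F2)] Conditional on $I_t$ and the handicaps $(R_{t,i})_{i\in I_t}$, the allocation $M_t$ is fixed and $i_t$ is uniform in $I_t$.
\end{description}
Both hold because the order is uniform and the handicaps are drawn independently in every step. Writing $v(M_t)$ for the welfare of $M_t$, (F2) gives
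\begin{equation}\label{eq:sym}
\E[T_t\mid I_t]\le\frac{c_t}{t},\qquad
\Pr[s\in\sigma(T_t)\mid I_t]=x_s(t),\qquad
\E[v_{i_t}(T_t)\mid I_t]=\frac{\E[v(M_t)\mid I_t]}{t}.
\end{equation}

This argument does not apply to the sold option $S_t$. Given $I_t$, the closed set $C_{t-1}$ can carry information about which bidder is last.

\subsection{The Masking Lemma}

We first show that closures are hidden by the handicap if they are rare enough. They raise the probability of \emph{every} option by a factor of at most $1+\eta$. We need this statement also when histories are weighted by a function $f$.

\begin{lemma}\label{lem:mask}
Let $f\ge0$ and $D\subseteq\Sigma$ be functions of $\mathcal H_{t-1}$. Suppose that a constant $Z$ satisfies
\begin{equation}\label{eq:hyp}
\E\bigl[f\,\one\{F\subseteq D\}\mid I_{t-1}\bigr]\le Zp^{|F|}\qquad\text{for all }F\subseteq\Sigma,
\end{equation}
including $F=\emptyset$. Put $S'=a_t(R_t\cup D)$. Then, for every $w:\A\to\mathbb R_{\ge0}$,
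\begin{align}
\E\bigl[f\,w(S')\,\one\{S'\ne T_t\}\mid I_t\bigr]&\le\eta Z\,\E[w(T_t)\mid I_t],\label{eq:mask1}\\
\E\bigl[f\,w(S')\mid I_t\bigr]&\le2Z\,\E[w(T_t)\mid I_t].\label{eq:mask2}
\end{align}
\end{lemma}

\begin{proof}
Condition on $I_t$, $i_t$ and all handicaps of step $t$. This fixes the function $a_t(\cdot)$, which does not depend on $R_t$. By (F1), the bound \eqref{eq:hyp} holds under this conditioning.

The following search finds $a_t(R_t\cup X)$ for an unknown set $X\subseteq\Sigma$. Start with $F=O=\emptyset$. While $a_t(R_t\cup F)$ uses a slot outside $O$, examine the first such slot in a fixed order. Add it to $F$ if it lies in $X$, and to $O$ otherwise. No slot is examined twice. At the end, $F\subseteq X$ and $a_t(R_t\cup F)$ avoids $X$, so $a_t(R_t\cup F)=a_t(R_t\cup X)$.

Call a possible final pair $(F,O)$ a \emph{leaf}. A set $X$ leads to this leaf exactly when $F\subseteq X$ and $O\cap X=\emptyset$. While $F$ stays unchanged, at most $d$ slots enter $O$. Hence $|O|\le d(|F|+1)$.

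Let $R'$ be an independent thinning, and consider a leaf with $r=|F|\ge1$. Since $(1-\frac1{d+1})^d\ge1/e$,
\[
\Pr[R'\text{ leads to }(F,O)]\ge(d+1)^{-r}e^{-(r+1)}\ge\bigl(e^2(d+1)\bigr)^{-r}.
\]
By \eqref{eq:hyp} and the choice of $p$,
\[
\E\bigl[f\,\one\{D\text{ leads to }(F,O)\}\bigr]\le Zp^r\le\eta^2Z\,\Pr[R'\text{ leads to }(F,O)].
\]
A leaf with $F=\emptyset$ returns $T_t$. Multiplying by $w(a_t(R_t\cup F))$ and summing over all other leaves gives
\[
\E\bigl[f\,w(S')\,\one\{S'\ne T_t\}\bigr]\le\eta^2Z\,\E_{R'}\bigl[w(a_t(R_t\cup R'))\bigr].
\]

Now average over $R_t$. The set $R_t\cup R'$ is a union of $G+1$ independent thinnings, and $\Pr[G+1=g]\le\Pr[G=g]/\eta$ for all $g$. Therefore
\[
\E_{R_t,R'}\bigl[w(a_t(R_t\cup R'))\bigr]\le\eta^{-1}\,\E_{R_t}\bigl[w(a_t(R_t))\bigr].
\]
Averaging over $i_t$ and the other handicaps proves \eqref{eq:mask1}. Finally, (F1) and \eqref{eq:hyp} with $F=\emptyset$ give $\E[f\,w(T_t)\mid I_t]\le Z\,\E[w(T_t)\mid I_t]$. Adding this to \eqref{eq:mask1} proves \eqref{eq:mask2}.
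\end{proof}

\subsection{The Relaxed Independency Lemma}

\begin{lemma}\label{lem:indep}
Under either closing rule, for all $0\le t\le N$ and all $F\subseteq\Sigma$,
\[
\Pr[F\subseteq C_t\mid I_t]\le p^{|F|}.
\]
\end{lemma}

Both proofs bound an exponential moment of the sales on an arbitrary set $U$ of slots, by induction over the steps. Closed slots outside $U$ are handled by Lemma~\ref{lem:mask}, whose assumption is the induction hypothesis for larger sets. A bidder who is displaced by a closed slot inside $U$ is charged to that slot.

\begin{proof}[Proof for Rule A]
For $U\subseteq\Sigma$, put $f_U(t)=\exp\bigl(\frac1d\sum_{s\in U}Y_s(t)\bigr)$. We show that
\begin{equation}\label{eq:potA}
\E[f_U(t)\mid I_t]\le1\qquad\text{for all }U\subseteq\Sigma.
\end{equation}
By the closing rule, every $F$ disjoint from $U$ satisfies
\begin{equation}\label{eq:extend}
f_U(t)\,\one\{F\subseteq C_t\}\le p^{|F|}f_{U\cup F}(t).
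\end{equation}
Taking $U=\emptyset$ in \eqref{eq:extend} shows that \eqref{eq:potA} implies the lemma.

For $t=0$, \eqref{eq:potA} is trivial. Suppose it holds for $t-1$, and fix $U$. Put $f=f_U(t-1)$ and $D=C_{t-1}\setminus U$. Then \eqref{eq:hyp} holds with $Z=1$: its left side is zero if $F$ meets $U$, and otherwise \eqref{eq:extend} applies.

Let $S'=a_t(R_t\cup D)$. If $S'$ avoids $U$, then it avoids all of $C_{t-1}$, so $S_t=S'$ and $S_t$ avoids $U$ too. In any case $|\sigma(S_t)\cap U|\le d$. As $e\le3$, it follows that
\[
\exp\bigl(|\sigma(S_t)\cap U|/d\bigr)\le1+2|\sigma(S')\cap U|.
\]
Write $x=\sum_{s\in U}x_s(t)$, which is determined by $I_t$. Apply \eqref{eq:mask2} with $w(a)=|\sigma(a)\cap U|$. By \eqref{eq:sym} we have $\E[w(T_t)\mid I_t]=x$, and so
\[
\E[f_U(t)\mid I_t]\le e^{-4x}\,\E\bigl[f\cdot(1+2w(S'))\mid I_t\bigr]\le e^{-4x}(1+4x)\le1.\qedhere
\]
\end{proof}

Rule A lets a slot sell $4d$ times its planned amount, which is why its phases must be short. Rule B allows only a constant factor, plus an additive term. Closures may then multiply over time, and we compensate by giving earlier closures a larger weight.

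\begin{proof}[Proof for Rule B]
Put $\gamma_j=b_j/n$. Since $N\ge d$, we can split the phase into $d$ rounds with endpoints $0=t_0<\dots<t_d=N$ and $t_k-t_{k-1}\le2N/d$. Let $\theta_k=2^{1-k}/d$. For a round $k$, a time $t_{k-1}\le t\le t_k$, an item $j$ and a \emph{label} $\lambda\in\{k,\dots,d\}$, define
\[
g_j^{k,t}(\lambda)=
\begin{cases}
e^{\theta_kL_j(t)}&\lambda=k,\\
e^{\theta_\lambda L_j(t)}\,\one\{j\notin C_t\}&\lambda>k,
\end{cases}
\qquad
z_j^{k,t}(\lambda)=
\begin{cases}
2e^{4\theta_k\gamma_j(t+d(t-t_{k-1}))}&\lambda=k,\\
e^{4\theta_\lambda\gamma_jt}&\lambda>k.
\end{cases}
\]
We claim that for every $U\subseteq J$ and all labels $\lambda_j\in\{k,\dots,d\}$,
\begin{equation}\label{eq:potB}
\E\Bigl[\prod_{j\in U}g_j^{k,t}(\lambda_j)\Bigm|I_t\Bigr]\le\prod_{j\in U}z_j^{k,t}(\lambda_j).
\end{equation}

We have $t+d(t-t_{k-1})\le3N$ and $\theta_kd2^{d-1}\ge1$. The choice of $H_j$ thus gives
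\begin{equation}\label{eq:cost}
z_j^{k,t}(k)\,e^{-\theta_kH_j/2}\le p.
\end{equation}
Also, $\one\{j\in C_t\}\le e^{-\theta_kH_j}g_j^{k,t}(k)$. Suppose \eqref{eq:potB} holds at $(k,t)$, and let $F$ be disjoint from $U$. Adding the items of $F$ with label $k$ yields
\begin{equation}\label{eq:extendB}
\E\Bigl[\one\{F\subseteq C_t\}\prod_{j\in U}g_j^{k,t}(\lambda_j)\Bigm|I_t\Bigr]\le p^{|F|}\prod_{j\in U}z_j^{k,t}(\lambda_j).
\end{equation}
For $U=\emptyset$ this is the lemma. It remains to prove \eqref{eq:potB}. It is trivial at $(k,t)=(1,0)$, and there are two kinds of induction steps.

\emph{From $(k,t-1)$ to $(k,t)$.} Let $f$ and $Z$ be the two products in \eqref{eq:potB} at time $t-1$. Put $D=C_{t-1}\setminus U$ and $S'=a_t(R_t\cup D)$. By \eqref{eq:extendB}, assumption \eqref{eq:hyp} holds. For $j\in U$, set $w_j=d\theta_k$ if $\lambda_j=k$ and $w_j=\theta_{\lambda_j}$ otherwise. Define
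\[
w(a)=\sum_{j\in U}w_ja_j,\qquad y=\sum_{j\in U}\theta_{\lambda_j}S_{t,j}\le d\theta_k\le1.
\]
Suppose $f>0$, so that every item of $U\cap C_{t-1}$ has label $k$. If $S'$ contains no item with label $k$, then $S_t=S'$ and $y=w(S')$. Otherwise $y\le d\theta_k\le w(S')$. In both cases $e^y\le1+2y\le1+2w(S')$.

Under Rule B closed items stay closed, so the product of the $g_j^{k,t}(\lambda_j)$ is at most $fe^y$. By \eqref{eq:mask2} and \eqref{eq:sym}, its conditional expectation is at most
\[
Z\Bigl(1+4\sum_{j\in U}w_j\gamma_j\Bigr)\le Z\prod_{j\in U}e^{4w_j\gamma_j}\le\prod_{j\in U}z_j^{k,t}(\lambda_j).
\]

\emph{From $(k,t)$ to $(k+1,t)$, where $t=t_k$ and $k<d$.} Factors with a label above $k+1$ do not change. For label $k+1$, distinguish whether $j$ is closed. Since $\theta_{k+1}=\theta_k/2$,
\[
g_j^{k+1,t}(k+1)\le g_j^{k,t}(k+1)+e^{-\theta_kH_j/2}g_j^{k,t}(k).
\]
Insert this for every item with label $k+1$, expand the product, and apply \eqref{eq:potB} at $(k,t)$ to each term. The resulting sum factorizes again. By \eqref{eq:cost}, each such item contributes at most
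\[
z_j^{k,t}(k+1)+p\le2e^{4\theta_{k+1}\gamma_jt}=z_j^{k+1,t}(k+1).\qedhere
\]
\end{proof}

\section{Implications and Proof Outline}

Lemma~\ref{lem:indep} has two consequences within a phase. First, the planned option is sold unless one of its at most $d$ slots is closed. By (F1), this has probability at most $dp\le\eta$, even given $i_t$ and $T_t$. Hence
\begin{equation}\label{eq:value}
\E[v_{i_t}(S_t)]\ge(1-\eta)\,\E[v_{i_t}(T_t)]=(1-\eta)\,\frac{\E[v(M_t)]}{t}.
\end{equation}
Second, Lemma~\ref{lem:mask} applies with $f=Z=1$, $D=C_{t-1}$ and $w(a)=a_j$. Displaced bidders therefore consume little of \emph{every} item:
\begin{equation}\label{eq:extra}
\E\bigl[S_{t,j}\,\one\{S_t\ne T_t\}\bigr]\le\eta\,c_{t,j}/t.
\end{equation}

We use \eqref{eq:extra} to show that items are rarely suspended, and then bound the welfare of the partial optima in \eqref{eq:value}. Put $\Lambda=1+\ln d$. We need two standard estimates. If $\E[e^{\zeta X}]\le\exp((e^\zeta-1)\mu)$ for all $\zeta\ge0$, the Chernoff bound gives
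\begin{equation}\label{eq:chernoff}
\Pr[X\ge\mu+y]\le\exp\Bigl(-\frac{y^2}{2(\mu+y)}\Bigr)\qquad(y>0).
\end{equation}
For $\kappa>0$, splitting the integral at $\sqrt{(\ln d)/\kappa}$ gives
\begin{equation}\label{eq:integral}
\int_0^\infty\min\{1,d\,e^{-\kappa x^2}\}\,\mathrm dx\le\frac{\sqrt{\ln d}+1}{\sqrt\kappa}\le2\sqrt{\Lambda/\kappa}.
\end{equation}
They yield an integral version of \cite[Lemma~1]{KRTV14}.

\begin{lemma}\label{lem:sample}
Let $I'$ be a uniformly random set of $t$ of the $n$ bidders. Using independent randomness, one can select $I''\subseteq I'$ such that $\sum_{i\in I''}a_i^*\le tb/n$ and, for every $i$,
\[
\Pr[i\notin I''\mid i\in I']\le8\sqrt{\Lambda n/(tB)}.
\]
\end{lemma}

\begin{proof}
Give each bidder an independent uniform number $\xi_i\in[0,1]$. Keep $i\in I'$ if, for every $j$ with $a_{i,j}^*>0$,
\[
\sum_{i'\in I':\ \xi_{i'}\le\xi_i}a_{i',j}^*\le tb_j/n.
\]
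The capacity bound follows by considering, for each item, its kept user with the largest number.

Condition on $i\in I'$ and $\xi_i=\xi$. Fix $j$, and put $c=tb_j/n$ and $\bar c=tB/n\le c$. Let $X$ be the contribution of the other bidders to the sum above. Any $r$ given other bidders all appear in the sum with probability at most $(\xi t/n)^r$. Expanding $e^{\zeta X}$ as a product over bidders therefore gives
\[
\E[e^{\zeta X}]\le\prod_{i'\ne i}\Bigl(1+\frac{\xi t}{n}(e^\zeta-1)a_{i',j}^*\Bigr)\le\exp\bigl((e^\zeta-1)\xi c\bigr).
\]
If $1-\xi\ge2/\bar c$, then $(1-\xi)c-1\ge(1-\xi)c/2$, and \eqref{eq:chernoff} gives $\Pr[X>c-1]\le e^{-(1-\xi)^2\bar c/8}$. Take a union bound over the at most $d$ items of $a_i^*$ and integrate over $\xi$. By \eqref{eq:integral}, bidder $i$ is dropped with probability at most
\[
\min\{1,2/\bar c\}+2\sqrt{8\Lambda/\bar c}\le8\sqrt{\Lambda/\bar c}.\qedhere
\]
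\end{proof}

\section{Proof of the Main Theorems}

\subsection{Expected Availability}

Let $\mathcal P$ record which bidders belong to which phase of Algorithm~\ref{alg:all}. Given $\mathcal P$, the orders within the phases are independent and uniform.

\begin{lemma}\label{lem:avail}
Consider a phase that starts when a fraction $u$ of the bidders remains. For every item $j$,
\[
\Pr[j\text{ is suspended in this phase}\mid\mathcal P]\le e^{-u^2B/32}+4\eta/u.
\]
\end{lemma}

\begin{proof}
The earlier consumption of $j$ is at most $X+X'$. Here $X$ sums $T_{t,j}$ and $X'$ sums $S_{t,j}\one\{S_t\ne T_t\}$, both over all steps of earlier phases. Suspension requires $X+X'>(1-u)b_j+ub_j/2$.

Fix an earlier phase, and condition on $\mathcal P$ and on the phases before it. By \eqref{eq:sym} and $0\le T_{t,j}\le1$, we have $\E[e^{\zeta T_{t,j}}\mid I_t]\le\exp((e^\zeta-1)b_j/n)$. Induction with (F1) gives
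\[
\E\Bigl[\exp\Bigl(\zeta\sum_{\tau\le t}T_{\tau,j}\Bigr)\Bigm|I_t\Bigr]\le\exp\bigl((e^\zeta-1)tb_j/n\bigr).
\]
Combining these bounds phase by phase yields $\E[e^{\zeta X}\mid\mathcal P]\le\exp((e^\zeta-1)(1-u)b_j)$. By \eqref{eq:chernoff}, the event $X\ge(1-u)b_j+ub_j/4$ has conditional probability at most $e^{-u^2b_j/32}$.

By \eqref{eq:extra}, $\E[X'\mid\mathcal P]\le\eta b_j$. By Markov's inequality, $X'\ge ub_j/4$ has conditional probability at most $4\eta/u$.
\end{proof}

\subsection{Weight of Chosen Options}

\begin{lemma}\label{lem:step}
In step $t$ of a phase that starts with remaining fraction $u$,
\[
\E[v_{i_t}(S_t)]\ge\frac{\OPT}{n}\left(1-\frac{6d}{B}-\min\{1,d\,e^{-u^2B/32}\}-8\sqrt{\frac{\Lambda n}{tB}}\right).
\]
\end{lemma}

\begin{proof}
Without conditioning, $I_t$ is a uniformly random set of $t$ bidders. Apply Lemma~\ref{lem:sample} to it. Give $a_i^*$ to every selected bidder whose handicap in step $t$ is empty and none of whose items is suspended. This allocation is a candidate for $M_t$.

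Given $\mathcal P$, the event $i\in I_t$ is independent of earlier phases. Lemma~\ref{lem:avail} therefore remains valid conditional on this event. By a union bound, a bidder $i\in I_t$ fails to receive $a_i^*$ with probability at most
\[
\delta=\eta+\frac{4d\eta}{u}+\min\{1,d\,e^{-u^2B/32}\}+8\sqrt{\frac{\Lambda n}{tB}}.
\]
Thus $\E[v(M_t)]\ge(1-\delta)\frac tn\OPT$, and \eqref{eq:value} gives $\E[v_{i_t}(S_t)]\ge(1-\eta-\delta)\OPT/n$. Finally, $2\eta+4d\eta/u\le6d/B$, because $\eta=1/B^2$ and $u\ge1/B$.
\end{proof}

\subsection{Proof of Competitive Ratio}

We sum Lemma~\ref{lem:step} over all steps and measure losses as fractions of $\OPT$. The bidders after the last phase account for less than $4Q/B$. The terms $6d/B$ account for at most $6d/B\le Q/B$.

A phase occupies the interval $[u-N/n,u]$ of remaining fractions, and $e^{-u^2B/32}$ decreases in $u$. By \eqref{eq:integral},
\[
\sum_{\text{phases}}\frac Nn\min\{1,d\,e^{-u^2B/32}\}\le2\sqrt{32\Lambda/B}.
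\]

The last term of Lemma~\ref{lem:step} costs one phase at most
\[
\frac1n\sum_{t=1}^N8\sqrt{\frac{\Lambda n}{tB}}\le16\sqrt{\frac{\Lambda N}{Bn}}\le8\sqrt{\frac{\Lambda u}{KB}}.
\]
Each phase multiplies $u$ by at most $1-1/(8K)$, and hence $\sqrt u$ by at most $1-1/(16K)$. So $\sum_{\text{phases}}\sqrt u\le16K$, and these losses add up to at most $128\sqrt{K\Lambda/B}$. Altogether, the competitive ratio is
\begin{equation}\label{eq:ratio}
1-O\left(\sqrt{\frac{K\Lambda}{B}}+\frac QB\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Rule A, so $K=8d$. Put $x=B/(d\Lambda)$. The claim is vacuous for $x<1$. For $x\ge1$,
\[
\ln(1/p)=4\ln B+2+\ln(d+1)=O(\Lambda+\ln x)=O(\Lambda\sqrt x).
\]
Hence $Q/B=O(1/\sqrt x)$, and \eqref{eq:ratio} is $1-O(\sqrt{d\Lambda/B})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Use Rule B, so $K=24$. From $B\ge8^d$ we get $2^d\le B^{1/3}$ and $d\le\ln B$. Hence $Q/B=O(B^{-2/3}\ln^2B)=O(1/\sqrt B)$, and \eqref{eq:ratio} is $1-O(\sqrt{\Lambda/B})$.
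\end{proof}

\section{Small Capacities}\label{sec:small}

When the supply is small, we treat the sales of Algorithm~\ref{alg:phase} as tentative and carry out each of them with the same probability.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Run a single phase on all $n$ bidders with Rule A and $\eta=1/2$. Let $c_t=0$ for $t\le n/2$ and $c_t=b$ afterwards. For $t>n/2$, restricting $(a_i^*)$ to the bidders of $I_t$ with empty handicap shows that $\E[v(M_t)]\ge t\,\OPT/(2n)$. By \eqref{eq:value}, the tentative sales have expected total value at least $\OPT/8$.

Slots are items here, so $\sum_tx_j(t)\le b_j\sum_{n/2<t\le n}1/t\le b_j$. The bound \eqref{eq:count} holds for any capacity vectors and any reports. Item $j$ thus occurs in at most $\Gamma b_j$ tentative sales, where
\[
\Gamma=4d+d\ln(1/p)+1=O(d\Lambda).
\]

Activate every step independently with probability $q=1/(e\Gamma(2d)^{1/B})$. Call step $t$ \emph{free} if every item $j$ of $S_t$ occurs in fewer than $b_j$ earlier activated sales. Given the tentative sales so far, item $j$ violates this condition with probability at most
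\[
\binom{\lfloor\Gamma b_j\rfloor}{b_j}q^{b_j}\le(e\Gamma q)^{b_j}\le\frac1{2d}.
\]
The probability $\pi_t$ that the step is free is therefore at least $1/2$, and it can be computed from $S_1,\dots,S_t$. If step $t$ is activated and free, then with probability $1/(2\pi_t)$ deliver $S_t$ and charge its price. Otherwise the bidder receives nothing and pays nothing.

Only activated free steps deliver, so the allocation is feasible. The tentative process does not depend on the new coins. For all reports, orders and handicaps, each tentative sale is carried out with probability exactly $q/2$. A bidder's expected utility is thus $q/2$ times his utility in Algorithm~\ref{alg:phase}, and truthtelling maximizes it. The expected welfare is at least $q\,\OPT/16=\Omega(\OPT/(d^{1+1/B}\Lambda))$.
\end{proof}

\section{Discussion and Outlook}

In~\cite{R19}, the unsold items reveal nothing about which of the known bidders is last. In our mechanism the closed set may reveal a great deal. What matters is that any particular collection of closures is rare, while the handicaps displace the bidder in the same way much more often.

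\paragraph{Dependence on the Bundle Size}
Theorem~\ref{thm:main} loses a factor $\sqrt d$ against the best algorithm, because its phases are short and each starts with an empty sample. Theorem~\ref{thm:tight} avoids this loss only for whole units and exponentially large supply. We do not know whether capacity $O(\log(2d)/\varepsilon^2)$ always suffices for a truthful ratio of $1-\varepsilon$. We do not claim that Theorem~\ref{thm:small} is tight.

\paragraph{Computation and Item Prices}
For combinatorial auctions with $d=1$, the mechanism with Rule B posts item prices and only needs to compute weighted $b$-matchings. In general, Lemma~\ref{lem:mask} relies on each choice involving at most $d$ slots. A lottery obtained from a linear programming relaxation need not have this property, so an efficient version requires a further idea.

\paragraph{Unbounded Bundles}
Our results allow arbitrary complements but need a bound on the bundle size. They do not settle the case of submodular valuations with unit supply and unbounded bundles, which was also raised in~\cite{R19}.

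\section{Conclusion}

For bounded bundle size, the guarantee of a truthful mechanism in random order need not deteriorate with the number of items or bidders. For every fixed $d$, welfare converges to the optimum at the rate $1/\sqrt B$ of the best online algorithm. For combinatorial auctions with $B\ge8^d$, the dependence on $d$ is optimal as well. The exact independency behind the matching mechanism of~\cite{R19} does not extend to bundles, but an upper bound on joint closure probabilities does, and it is enough for these results.

\end{document}
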